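# Approximating Violations in Energy Games with Soft Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hélouët, Markey and Raha introduced energy games in which a soft upper bound may be violated, within a budget on the number, the consecutive duration or the sum of the violations. We ask whether the least sufficient budget can be approximated, and what happens when the soft bound is a lower bound. All games have two players, binary constants, and either a reachability or an infinite-run objective.

For a soft lower bound, deciding whether a budget suffices is PSPACE-complete for number and duration, and EXPTIME-complete for the sum. Nevertheless, the least budget has a fully polynomial-time approximation scheme for all three measures, with every energy bound respected exactly. For a soft upper bound, we obtain such a scheme when the soft and strict upper bounds may be raised by an ε-fraction of the capacity. Some relaxation of this kind is necessary. The schemes reduce to mean-payoff games, which were recently shown to be solvable in polynomial time. In the reduction, the opponent keeps count of the budget and the controller bets on his count.

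## 1 Introduction

**Soft bounds.** In an energy game, two players move a token along weighted edges, and the first player must keep the accumulated weight within prescribed bounds [2]. Hélouët, Markey and Raha [11] observed that physical bounds are often not absolute: a tank can withstand some excess pressure. They added a *soft* upper bound below the strict one, and measured its violations by their number, their longest consecutive stretch, or their sum. For each measure, they proved that deciding whether the violations can be kept within a given budget is EXPTIME-complete, and they gave an exponential-time algorithm for minimizing them.

Their hardness proof takes the budget to be zero, so all of its difficulty comes from the strict upper bound. This leaves open how hard the *violations* are to optimize. We approach this through two questions. What happens if the soft bound is a lower bound, such as a reserve level below which a battery wears out? And, for either kind of bound, can the least budget be approximated? To our knowledge, neither question has been studied.

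For a soft lower bound, we show that the budget is a source of hardness by itself, and that the measures now behave differently. Number and duration are PSPACE-complete, while the sum is EXPTIME-complete. Our main result is that all three nevertheless have a fully polynomial-time approximation scheme (FPTAS). Only the budget is approximated, and the energy constraints stay exact. A weak upper bound, above which extra energy is discarded, is also allowed.

For the soft upper bound of [11], no finite ratio is achievable in polynomial time if the bounds stay exact. We show that ratio $1+\varepsilon$ is achievable once both upper bounds may be raised by $\varepsilon U$, where $U$ is the capacity.

The obstacle in both cases is that a play can spend its budget in exponentially many tiny amounts, while a single unit of energy can decide the winner. Hence neither costs nor weights can be rounded. Instead, we cut the budget into polynomially many portions, and let the *opponent* announce when a portion is used up. The controller stakes energy on these announcements. If they are truthful, she gains nothing. If they come too often, a stake of less than one unit grows until it wins the game for her.

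**Related work.** Energy games with strict and weak upper bounds were classified in [2], and reachability objectives were added in [3, 11]. With only a strict lower bound, they reduce to mean-payoff games. A polynomial-time algorithm for mean-payoff games was obtained by OpenAI in 2026; we use the self-contained version of Comin [6]. That algorithm does not solve our problems directly, since storing the budget in the states makes the arena exponential.

Approximating one quantity while keeping another exact is classical for restricted shortest paths [10], where rounding works because optimal paths are short. For energy games, the initial credit is approximated in [5] under an assumption on cycle weights, and the existence of bounds on capacity and average energy is studied in [14]. The duration measure resembles the window objectives of [4]. Our proportional betting strategy is that of Kelly [13], used as in the game-theoretic law of large numbers of Shafer and Vovk [15]. Edges that set the energy level come from [8], and perturbations by less than one unit of energy already appear in the reductions of [11]. Our lower bounds start from punctual reachability games [1] and countdown games [12].

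## 2 Preliminaries

**Definition 1.** An *arena* $G=(Q_1,Q_2,E)$ has a finite set of states $Q=Q_1\uplus Q_2$ and a finite set of edges $E\subseteq Q\times\mathbb Z\times Q$, with at least one edge leaving each state. Player 1 (she) chooses the edge in $Q_1$, and Player 2 (he) chooses it in $Q_2$. A game also specifies an initial state $q_{\rm init}$ and an initial level $x_{\rm init}\in\mathbb N$. With an *infinite-run* objective, plays never stop. With a *reachability* objective, a play stops on its first visit to a target set $R$, and Player 1 must enforce such a visit.

All integers are written in binary. The strict lower bound is normalized to $0$.

**Definition 2.** Consider a play with weights $w_0,w_1,\dots$, and let $\ell_0=x_{\rm init}$.

- A game with a *soft lower bound* has bounds $0\le S\le W\le\infty$, with $x_{\rm init}\le W$. The levels are $\ell_{i+1}=\min(W,\ell_i+w_i)$. The play is *feasible* if all $\ell_i\geq 0$. The *violation* at position $i$ is $v_i=\max(0,S-\ell_i)$.
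- A game with a *soft upper bound* [11] has finite bounds $0\le S\le U$, with $x_{\rm init}\le U$. The levels are $\ell_{i+1}=\ell_i+w_i$. The play is *feasible* if all $\ell_i\in[0,U]$. The *violation* at position $i$ is $v_i=\max(0,\ell_i-S)$.

We use the three measures of [11]:

- $\#$ is the number of positions with $v_i>0$;
- $\overline\#$ is the supremum of the lengths of blocks of consecutive such positions;
- $\Sigma$ is $\sum_i v_i$.

Each measure is nondecreasing in every $v_i$. Player 1 *wins with budget* $V\in\mathbb N$ if she has a strategy whose outcomes are all feasible, meet the objective, and have measure at most $V$. The *value* $\mathrm{val}$ is the least such $V$, or $\infty$ if there is none.

An *FPTAS* takes a game and $\varepsilon\in(0,1]$, which we may assume is the inverse of an integer. In time polynomial in the size of the game and in $1/\varepsilon$, it returns $\widehat V\in\mathbb N\cup\{\infty\}$ with
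$$\mathrm{val}\le\widehat V\le(1+\varepsilon)\,\mathrm{val}.$$
In particular, it recognizes the values $0$ and $\infty$ exactly.

**Example 3.** Take a single state with a loop of weight $+1$, initial level $0$, soft lower bound $S$, and the infinite-run objective. The values are $S$ for $\#$ and $\overline\#$, and $S(S+1)/2$ for $\Sigma$. Each step spends an exponentially small fraction of the budget. Rounding the cost of each step to a polynomial grid would therefore either erase the total cost or inflate it exponentially.

We use the following known result. An *ordinary energy game* is the case $S=0$, $W=\infty$ of a game with a soft lower bound.

**Theorem 4.** *Ordinary energy games, with either objective, can be solved in polynomial time.*

Indeed, they reduce in polynomial time to mean-payoff games, by [2] for infinite runs and by [3] or [11, Section 3] for reachability. Mean-payoff games with binary weights are solvable in deterministic polynomial time [6, Theorem 1]. This is our only use of [6]: without it, our schemes are polynomial-time Turing reductions to mean-payoff games.

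For $T\in\mathbb N$, let
$$D_\varepsilon(T)=\{0\}\cup\{\min(T,\lfloor(1+\varepsilon)^i\rfloor)\mid i\in\mathbb N\}.$$
This set has size polynomial in $\log T$ and $1/\varepsilon$. For each integer $t\in[0,T]$, it contains some $d$ with $t\le d\le(1+\varepsilon)t$.

Table 1 lists the results. Each holds for both objectives.

| Soft bound | Measure | Is $\mathrm{val}\le V$? | Approximation |
|---|---|---|---|
| lower | $\#$, $\overline\#$ | PSPACE-complete (Thm. 17) | FPTAS (Thm. 15) |
| lower | $\Sigma$ | EXPTIME-complete (Thm. 17) | FPTAS (Thm. 15) |
| upper | all three | EXPTIME-complete [11] | ratio $1+\varepsilon$ with upper bounds raised by $\varepsilon U$ (Thm. 19); EXPTIME-hard with exact bounds (Prop. 20) |

*Table 1: Complexity of two-player games with a soft bound.*

## 3 Energy games with a budget

We first give an FPTAS for an intermediate model, to which both kinds of soft bounds will be reduced.

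**Definition 5.** A *budget game* $\mathcal B$ is played on a finite graph without dead ends, whose states $Q$ are divided between the players. It has an initial state, an initial level $x_{\rm init}$, a target set $R$, an integer *ceiling* $M\ge1$, and a *mode*, which is safety or reachability. A configuration $(q,x,y)$ consists of a state, a level $x$ and an expense $y$, initially $0$. Each edge carries one instruction:

| Instruction | Effect |
|---|---|
| $\mathsf{add}(w)$, $w\in\mathbb Z$ | $x:=x+w$ |
| $\mathsf{set}(a)$, $a\in\mathbb Z$ | $x:=a$ |
| $\mathsf{pay}(c)$, integer $c\ge1$ | $y:=y+c$ |
| $\mathsf{clear}$ | $y:=0$ |

Under budget $V$, a configuration is *failed* if $x<0$ or $y>V$. It is *accepted* if it is not failed and either $x\ge M$ or $q\in R$. Otherwise it is *open*. A play stops at its first non-open configuration, and Player 1 wins it if that configuration is accepted. She wins infinite plays in safety mode, and loses them in reachability mode. The least budget with which she wins, or $\infty$, is written $\mathrm{val}(\mathcal B)$.

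A configuration is *winning* if Player 1 has a winning strategy from it. Raising $x$ or lowering $y$ keeps a configuration winning. In reachability mode, it also does not increase the number of steps she needs.

We start with three lemmas on these games.

**Lemma 6.** *If $\mathrm{val}(\mathcal B)$ is finite, it is at most $|Q|Mc_{\max}$, where $c_{\max}$ is the largest payment ($0$ if there is none).*

*Proof.* Forget $y$, and consider the finite game on pairs $(q,x)$, which has at most $|Q|M$ open pairs. In reachability mode, Player 1 can force acceptance, and hence can do so within $|Q|M$ steps.

In safety mode, she can avoid failure while ensuring that every infinite play has infinitely many $\mathsf{clear}$ edges or finitely many $\mathsf{pay}$ edges. This is a parity condition, so she has a memoryless such strategy [9]. Suppose an outcome has more than $|Q|M$ payments with no $\mathsf{clear}$ between them. Two of them leave the same pair, and Player 2 can repeat the cycle between them forever, a contradiction. ∎

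**Lemma 7.** *Budget games without $\mathsf{pay}$ edges can be solved in polynomial time.*

*Proof.* The expense stays $0$, so $\mathsf{clear}$ acts as $\mathsf{add}(0)$, and each $\mathsf{set}$ edge $e$ leads to a fixed configuration $\gamma_e$. For a set $X$ of $\mathsf{set}$ edges, let $\mathcal B_X$ be the game in which taking a $\mathsf{set}$ edge ends the play, with a win for Player 1 exactly when the edge is in $X$.

The game $\mathcal B_X$ reduces to an ordinary energy game. Targets and winning ends become target sinks with a loop of weight $0$. Losing ends become non-target sinks with a loop of weight $-1$. To remove the ceiling, we offer Player 1 an edge of weight $-M$ to a target sink, initially and after every move. By Theorem 4, the monotone map
$$\Phi(X)=\{e\mid\gamma_e\text{ is winning in }\mathcal B_X\}$$
is therefore computable in polynomial time.

Let $X^*=\{e\mid\gamma_e\text{ is winning in }\mathcal B\}$. The games $\mathcal B$ and $\mathcal B_{X^*}$ have the same winning configurations, so $X^*$ is a fixed point of $\Phi$. Let $X$ be any fixed point. In safety mode, chaining winning strategies of $\mathcal B_X$ shows that $X\subseteq X^*$. In reachability mode, induction on the number of steps needed to win from $\gamma_e$ shows that $X^*\subseteq X$. So $X^*$ is the greatest or the least fixed point, respectively. We compute it by iteration and then solve $\mathcal B_{X^*}$. ∎

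From now until Lemma 11, fix a budget $V\ge1$. Let $N$ be the number of $\mathsf{set}$ edges, and let
$$H=|Q|\,M\,(2V+1).$$
Under any budget up to $2V$, there are at most $H$ open configurations. We cut a play into *phases* at its $\mathsf{clear}$ edges, and cut each phase into *segments* at its $\mathsf{set}$ edges. A segment is *paying* if it contains a $\mathsf{pay}$ edge.

**Lemma 8.** *If Player 1 wins with budget $V$, she has a winning strategy under which every phase has at most $N+1$ paying segments and, in reachability mode, every outcome has at most $H$ edges.*

*Proof.* In reachability mode, let the rank of a winning configuration be the least number of steps in which she can force acceptance. Ranks are at most $H$, and she plays so that the rank decreases at every step. Two uses of the same $\mathsf{set}$ edge in one phase would lead to $(q,a,y)$ and later to $(q,a,y')$, with $y\le y'$. By monotonicity, the second rank is at least the first, which is impossible. So a phase has at most $N+1$ segments.

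In safety mode, she maintains a fictitious expense $\hat y\ge y$, and moves so that $(q,x,\hat y)$ stays winning. She updates $\hat y$ like $y$, with one addition: after a $\mathsf{set}$ edge $e$, she raises it to the largest value $y_e$ for which the resulting configuration is winning. This strategy wins. Within a phase, $\hat y$ never decreases. If the segment following $e$ contains a payment, then $\hat y>y_e$ for the rest of the phase, so $e$ is not taken again in that phase. Thus at most $N$ paying segments follow the first segment. ∎

### The betting game

Given $\varepsilon$, put
$$m=\lceil 10/\varepsilon\rceil,\qquad\theta=\frac1m,\qquad\rho=1+\theta,\qquad\eta=\frac1{4(H+1)}.$$
Let $Z$ be the least natural number with $\eta\rho^Z\ge M$, and put
$$K=m(N+1)(Z+1),\qquad K'=(1+5\theta)K,\qquad\delta=\frac VK,\qquad\lambda_j=\frac{\eta\,\theta\,\rho^{\,j}}{1-\theta}.$$
The budget consists of $K$ portions of size $\delta$, and the numbers $\lambda_j$ are the available stakes. Since $Z=O(m\log(M/\eta))$, the integers $K$ and $K'$ are polynomial in the size of $\mathcal B$, in $\log V$ and in $1/\varepsilon$.

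The *betting game* $\mathcal C_V$ has states $(q,k,j)$ with $0\le k\le K'$ and $-2K\le j\le K$. Here $k$ counts portions and $j$ selects the stake. The owner of a state, and whether it is a target, are inherited from $q$. The ceiling and the mode are those of $\mathcal B$. We write $h$ for the level, which is rational. The play starts in $(q_{\rm init},0,0)$ with $h=x_{\rm init}+\frac14$.

When the owner of $q$ chooses an edge of $\mathcal B$, the first component follows that edge, and the instruction is treated as follows.

- $\mathsf{add}(w)$: put $h:=h+w$.
- $\mathsf{set}(a)$: put $h:=a+\frac14$ and $j:=0$.
- $\mathsf{clear}$: put $k:=0$ and $j:=0$. In safety mode only, also put $h:=h+\eta$.
- $\mathsf{pay}(c)$: write $c/\delta=n+p$ with $n\in\mathbb N$ and $0\le p<1$. Player 2 announces a *carry* $b\in\{0,1\}$. Player 1 then chooses an integer $j'\in[-2K,K]$ with $j'\le j+b$. If $k+n+b>K'$, the play fails. Otherwise, put
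$$h:=h+\lambda_j\big((1-\theta)b-p\big),\qquad k:=k+n+b,\qquad j:=j'.$$

So Player 1 pays $\lambda_jp$ for a bet that returns almost $\lambda_j$ if a carry is announced. She may lower her stake at any payment, but may raise it only by one step, and only on a carry.

The intermediate choices are implemented by auxiliary states and $\mathsf{add}(0)$ edges. All constants have polynomially many bits. After multiplying them by a common denominator, $\mathcal C_V$ is a polynomial-size budget game without $\mathsf{pay}$ edges, so Lemma 7 applies to it.

We first show that betting gains nothing against truthful announcements.

**Lemma 9.** *If Player 1 wins $\mathcal C_V$, she wins $\mathcal B$ with budget $\lfloor(1+\varepsilon)V\rfloor$.*

*Proof.* She plays $\mathcal B$ by simulating a winning strategy of $\mathcal C_V$, supplying the carries herself. She keeps a remainder $s\in[0,1)$, which is $0$ initially and after each $\mathsf{clear}$. At a payment she takes $b=\lfloor s+p\rfloor$, and replaces $s$ by $s'=s+p-b$. Then $y=\delta(k+s)$ throughout. The simulated play never fails, so
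$$y<\delta(K'+1)\le(1+6\theta)V\le(1+\varepsilon)V.$$

Let $u$ be the number of $\mathsf{clear}$ edges taken so far in safety mode, and let $u=0$ in reachability mode. We claim that
$$h+\lambda_js\le x+\tfrac12+u\eta.\tag{1}$$
This holds initially and after a $\mathsf{set}$ edge, because $\lambda_0\le\eta\le\frac14$. It is preserved by $\mathsf{add}$ and $\mathsf{clear}$. At a payment we have $\lambda_{j'}\le(1+\theta b)\lambda_j$, so the left-hand side increases by at most
$$\lambda_j\big((1-\theta)b-p+(1+\theta b)s'-s\big)=\lambda_j\,\theta b\,(s'-1)\le0.$$
This proves (1).

While $u\le H$, inequality (1) gives $x>h-1$. As $x$ is an integer, $h\ge0$ implies $x\ge0$, and $h\ge M$ implies $x\ge M$. Hence the real play does not fail, and it is accepted no later than the simulated one. This settles reachability mode.

In safety mode, we have shown that Player 1 can avoid failure for $H$ steps. There are at most $H$ open configurations, so if Player 2 could force failure, he could force it within $H$ steps. Hence Player 1 wins. ∎

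For the converse, Player 1 keeps a small capital $\eta\rho^z$ on top of the energy she needs, and stakes roughly a fraction $\theta$ of it. Put $\alpha=1+4\theta$.

**Lemma 10.** *Let $z\in\mathbb R$, $j=\lceil z\rceil$, $p\in[0,1]$ and $b\in\{0,1\}$. Then*
$$\eta\rho^z+\lambda_j\big((1-\theta)b-p\big)\ge\eta\rho^{\,z+b-\alpha p}.$$

*Proof.* Since $\theta\le\frac1{10}$, we have
$$\alpha(1-\theta)-\rho(1+\alpha\theta)=\theta(1-9\theta-4\theta^2)\ge0.$$
Together with Bernoulli's inequality $\rho^\alpha\ge1+\alpha\theta$, this gives
$$1-\rho^{-\alpha}\ge\frac{\alpha\theta}{1+\alpha\theta}\ge\frac{\theta\rho}{1-\theta}.$$
The map $p\mapsto1-\rho^{-\alpha p}$ is concave and vanishes at $0$. Using $j<z+1$, we get
$$\eta\rho^z-\eta\rho^{z-\alpha p}\ge p\,\frac{\eta\theta\rho^{z+1}}{1-\theta}\ge p\lambda_j.$$
This is the case $b=0$. For $b=1$, combine it with
$$\eta\rho^{z+1-\alpha p}-\eta\rho^{z-\alpha p}=\eta\theta\rho^{z-\alpha p}\le\eta\theta\rho^j=(1-\theta)\lambda_j.\qquad∎$$

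**Lemma 11.** *If Player 1 wins $\mathcal B$ with budget $V$, she wins $\mathcal C_V$.*

*Proof.* She chooses edges according to the strategy of Lemma 8, applied to the underlying play of $\mathcal B$. Its configuration $(q,x,y)$ always satisfies $x\ge0$ and $y\le V$.

Let $t$ be the sum of the carries $b$ in the current segment, and let $P$ be the sum of the fractional parts $p$ in that segment. Put $z=t-\alpha P$. At each payment she chooses the new stake so that $j=\lceil z\rceil$. This equality also holds at the start of each segment, where $j=z=0$.

Define a reserve $r$ as follows. In safety mode, $r=0$. In reachability mode, $r=(H-u)\eta$, where $u$ now counts the $\mathsf{clear}$ edges taken so far; by Lemma 8, $r\ge0$. We prove by induction along the play that her choices are legal, that $k\le K'$, and that
$$h\ge x+\eta\rho^z+r.\tag{2}$$

*Inequality (2).* Initially and after a $\mathsf{set}$ edge, $h=x+(H+1)\eta$ and $z=0$, so (2) holds. An $\mathsf{add}$ edge changes both sides equally. A $\mathsf{clear}$ edge requires a fresh capital $\eta$. This is provided by the increase of $h$ in safety mode, and by the decrease of $r$ in reachability mode. A payment replaces $z$ by $z+b-\alpha p$, and preserves (2) by Lemma 10.

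*The stakes are legal.* Before any move, the configuration is open. So (2) gives $\eta\rho^z\le h<M$, and hence $z<Z$. After the move, we therefore have
$$z<Z+1.\tag{3}$$
Thus $j'\le Z+1\le K$. Also $P\le y/\delta\le K$, so $z\ge-\alpha K\ge-2K$. Finally, $z$ increases by at most $b$, so $j'\le j+b$.

*The counter does not overflow.* The counter $k$ is the sum of all $n$ and all $b$ in the current phase, while $y/\delta$ is the sum of all $n$ and all $p$ in it. A non-paying segment contains no carry. By (3), each of the at most $N+1$ paying segments satisfies $t<\alpha P+Z+1$. Therefore
$$k\le\alpha\,\frac y\delta+(N+1)(Z+1)\le\alpha K+\theta K=K'.$$

This completes the induction. By (2), $h\ge x\ge0$. So the play of $\mathcal C_V$ never fails, and it is accepted no later than the play of $\mathcal B$. Player 1 thus wins in either mode. ∎

**Theorem 12.** *The value of budget games has an FPTAS.*

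*Proof.* First test whether the value is $0$, by making every $\mathsf{pay}$ edge fail and applying Lemma 7. If it is not, solve $\mathcal C_V$ for each positive $V\in D_\varepsilon(|Q|Mc_{\max})$.

If Player 1 wins none of these games, the value is $\infty$ by Lemmas 6 and 11. Otherwise, take the least $V$ for which she wins, and return $\widehat V=\lfloor(1+\varepsilon)V\rfloor$. Lemma 9 gives $\mathrm{val}(\mathcal B)\le\widehat V$. Lemmas 6 and 11 give $V\le(1+\varepsilon)\,\mathrm{val}(\mathcal B)$. The ratio is thus at most $(1+\varepsilon)^2$, and it suffices to run the procedure with $\varepsilon/3$. ∎

To apply this theorem, we translate a violation $d\in\mathbb N$ into an instruction $\mathsf{charge}(d)$:

| | $\#$ | $\overline\#$ | $\Sigma$ |
|---|---|---|---|
| $d>0$ | $\mathsf{pay}(1)$ | $\mathsf{pay}(1)$ | $\mathsf{pay}(d)$ |
| $d=0$ | $\mathsf{add}(0)$ | $\mathsf{clear}$ | $\mathsf{add}(0)$ |

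Along $\mathsf{charge}(d_0),\mathsf{charge}(d_1),\dots$, the supremum of the expense is exactly the measure of $(d_i)_i$. Infinite-run objectives will correspond to safety mode with no targets.

## 4 Energy games with soft lower bound

We first reduce to a finite weak upper bound. Let $w_{\max}$ be the largest absolute weight in $G$.

**Lemma 13.** *Replacing $W=\infty$ by $W=\max(x_{\rm init},S)+|Q|w_{\max}$ does not change the value.*

*Proof.* A finite bound only lowers the levels, so it cannot decrease the value.

Conversely, follow a strategy that wins without the bound until the level first reaches $W$, say in state $q$. For reachability, Player 1 can force a visit to $R$ from $q$, and hence can do so within $|Q|$ steps. For infinite runs, she can keep the accumulated weight bounded below from $q$. She then has a memoryless strategy under which every reachable cycle is nonnegative [7].

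She switches to this new strategy. In both cases, every factor of the remaining play has weight at least $-|Q|w_{\max}$. The level equals $W$ plus the weight accumulated since it was last equal to $W$. It therefore stays at least $S$, and no further violation occurs. ∎

Assume now that $W$ is finite. Let $D=\{0,S\}$ for the measures $\#$ and $\overline\#$, and let $D=D_\varepsilon(S)$ for $\Sigma$. We build a budget game $\mathcal B$ with ceiling $W+1$, initial level $x_{\rm init}$, and the targets of $G$.

Each visit to a state of $G$, including the initial visit, is preceded by a *check*. In a check, Player 1 declares some $d\in D$, and the play executes
$$\mathsf{add}(d-S),\quad\mathsf{add}(S-d),\quad\mathsf{charge}(d).$$
From level $x$, the first instruction avoids failure exactly when $d\ge S-x$. When the owner of $q$ selects an edge $(q,w,q')$, Player 2 chooses between $\mathsf{add}(w)$ and $\mathsf{set}(W)$, and the check for $q'$ follows.

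**Lemma 14.** *For $\#$ and $\overline\#$, we have $\mathrm{val}(\mathcal B)=\mathrm{val}$. For $\Sigma$, we have $\mathrm{val}\le\mathrm{val}(\mathcal B)\le(1+\varepsilon)\,\mathrm{val}$.*

*Proof.* Given a winning strategy in $\mathcal B$, Player 1 uses it in $G$, letting the simulated Player 2 choose $\mathsf{set}(W)$ exactly when $x+w>W$. The two levels agree and the ceiling is never reached. Each declaration is at least the true violation. Hence $\mathrm{val}\le\mathrm{val}(\mathcal B)$.

Given a winning strategy in $G$, she follows it in $\mathcal B$, and declares the least $d\in D$ that is at least the violation $v_i$ in $G$. At the start of each check, the level in $\mathcal B$ is at least the level in $G$, so the level never becomes negative. We have $d=0$ whenever $v_i=0$, and for $\Sigma$ we also have $d\le(1+\varepsilon)v_i$. The other inequalities follow. ∎

Combining Lemmas 13 and 14 with Theorem 12, with precision $\varepsilon/3$ in each, gives our main result.

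**Theorem 15.** *The value of two-player energy games with a soft lower bound has an FPTAS. This holds for all three measures and both objectives, with or without a weak upper bound.*

**Remark 16.** Replacing the checks by payments gives an FPTAS for the least total cost of reaching a target without running out of energy, for arbitrary nonnegative integer edge costs. With unit costs, this is the least time needed to win the weak-upper-bound reachability games of [11].

We now show that the exact problems are hard.

**Theorem 17.** *For two-player energy games with a soft lower bound and either objective, deciding whether $\mathrm{val}\le V$ is PSPACE-complete for $\#$ and $\overline\#$, and EXPTIME-complete for $\Sigma$. Hardness holds with $W=\infty$.*

*Proof.* **Upper bounds.** By Lemma 13, we may take $W$ finite. Storing the level and the expense in the states gives an exponential-size safety or reachability game, so all the problems are in EXPTIME.

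For $\#$ and $\overline\#$, use the game $\mathcal B$ of Lemma 14, in which all payments equal $1$. For $0\le y\le V$, let $X_y$ be the set of pairs $(q,x)$ with $0\le x\le W$ such that $(q,x,y)$ is winning. The family $(X_y)_y$ is an extremal solution of the one-step equations
$$X_y=F_y(X_y,X_{y+1},X_0),$$
where $F_V$ does not use its second argument. Here "extremal" means least in reachability mode and greatest in safety mode. The sets are upward closed in $x$, so each is described by one threshold per state. Each $F_y$ is computable in polynomial time on this representation.

Given $X$, compute $Y_V,\dots,Y_0$ in this order, where $Y_y$ is the extremal fixed point of $Y\mapsto F_y(Y,Y_{y+1},X)$. Put $\Psi(X)=Y_0$. By Bekić's principle for simultaneous fixed points, $X_0$ is the extremal fixed point of $\Psi$. Computing all these fixed points by iteration requires storing only $y$ and a constant number of sets. This takes polynomial space.

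**Hardness for $\#$ and $\overline\#$.** A *punctual reachability game* consists of an unweighted arena, an initial vertex, a set $F$ of vertices and a binary integer $T$. Player 1 wins if the play is in $F$ after exactly $T$ moves. Deciding the winner is PSPACE-complete [1, Theorem 1].

For each vertex $v$, add a Player 1 state $v^\circ$ and an edge $(v^\circ,0,v)$. Replace each edge $v\to v'$ by $(v,+1,v'^\circ)$. The play starts in the copy of the initial vertex. After $t$ rounds, it is at position $2t$, with level $x_{\rm init}+t$. For each $v\in F$, give $v^\circ$ an *exit* to a sink with a loop of weight $0$. For the reachability objective, this sink is the target.

Take $x_{\rm init}=0$, $S=T+2$ and $V=2T+2$. Let the exit consist of two edges, of weights $-T$ and $+S$. Then:

- exiting after fewer than $T$ rounds is infeasible;
- exiting after exactly $T$ rounds gives $2T+2$ violations;
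- completing $T+1$ rounds gives $2T+3$ consecutive violations.

So $\mathrm{val}\le V$ exactly when Player 1 wins the punctual game.

**Hardness for $\Sigma$.** In each round of a *countdown game*, Player 1 picks a number $d\in[1,T]$ available at the current vertex, and Player 2 picks one of the successors associated with $d$. Player 1 wins if the total $z$ of the chosen numbers becomes exactly $T$. Deciding the winner is EXPTIME-complete [12].

Put $\beta=16T^2$, $x_{\rm init}=S=\beta T$ and $V=2S$. Simulate a round with number $d$ by edges of weights $+d,\,-\beta d,\,+\beta d$, followed by Player 2's choice with weight $0$. Between rounds, Player 1 may exit to a sink as above, along edges of weights $-(S+T)$ and $+(S+T)$.

The level between rounds is $S+z$. Rounds are always feasible, and a round that brings the total to $z$ costs $\max(0,\beta d-z)$. The exit is feasible exactly when $z\ge T$, and it costs $\max(0,S+T-z)$. So a play that exits at $z=T$ costs at most $\beta T+S=V$.

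Conversely, reaching the total $z$ takes at most $z$ rounds, and so costs at least $\beta z-z^2$. When $z$ first exceeds $3T$, we have $z\le4T$, and the cost exceeds $3\beta T-16T^2\ge V$. A feasible play within the budget must therefore exit with $T\le z\le3T$. If $z>T$, its cost is at least
$$\beta(T+1)-9T^2+S-2T>V.$$
So $\mathrm{val}\le V$ exactly when Player 1 wins the countdown game. ∎

## 5 Energy games with soft upper bound

We return to the games of [11]. Fix the arena, the initial configuration, the objective and the measure, and write $\mathrm{val}(S,U)$ for the value.

Extra energy can now hurt Player 1, whereas budget games are monotone. We restore monotonicity by having her defend a whole *interval* of energy levels. A smaller interval is easier to defend, and the level of the budget game records how much the interval has shrunk.

Fix an integer $\Delta\ge1$. For $0\le i\le\lfloor U/\Delta\rfloor+1$, let *cell* $i$ be the integer interval $[i\Delta,(i+1)\Delta-1]$, and let
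$$d_i=\max(0,(i-1)\Delta-S).$$
The budget game $\mathcal B_\Delta$ has ceiling $\Delta$. Its main states are $(q,i,\mathrm{suf})$ and $(q,i,\mathrm{pre})$, which are targets when $q\in R$. At level $x$, they represent, respectively, the intervals
$$[\,i\Delta+x,\ (i+1)\Delta-1\,]\qquad\text{and}\qquad[\,i\Delta,\ (i+1)\Delta-1-x\,].$$
The interval is contained in its cell exactly when $x\ge0$. It is empty exactly when $x\ge\Delta$.

A round from a state representing $[f,g]$ proceeds as follows.

1. The owner of $q$ selects an edge $(q,w,q')$.
2. Player 1 selects $i\in[0,\lfloor U/\Delta\rfloor]$, which cuts the shifted interval at $(i+1)\Delta$.
3. Player 2 selects one side of the cut.
   - The lower side is $[f+w,(i+1)\Delta-1]$. The level becomes $f+w-i\Delta$, and the next main state is $(q',i,\mathrm{suf})$.
   - The upper side is $[(i+1)\Delta,g+w]$. The level becomes $(i+2)\Delta-1-(g+w)$, and the next main state is $(q',i+1,\mathrm{pre})$.
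4. The play executes $\mathsf{charge}(d_{i'})$, where $i'\in\{i,i+1\}$ is the new cell, and enters the next main state.

In a $\mathrm{suf}$ state, $f-x$ and $g$ are constants. In a $\mathrm{pre}$ state, $f$ and $g+x$ are constants. So every update in step 3 is an $\mathsf{add}$ or a $\mathsf{set}$.

The game starts at level $0$ with steps 2–4, taking $f=g=x_{\rm init}$, $w=0$ and $q'=q_{\rm init}$. Its size is polynomial in the input and in $U/\Delta$.

**Lemma 18.** $\mathrm{val}(S+2\Delta,U+2\Delta)\le\mathrm{val}(\mathcal B_\Delta)\le\mathrm{val}(S,U)$.

*Proof.* Write $\ell$ for the current level in $G$, and $\ell'=\ell+w$ for the next one.

For the second inequality, Player 1 follows a winning strategy of $G$ and maintains
$$[f,g]\subseteq[\ell,\ell+\Delta-1].$$
Since $\ell'\in[0,U]$, she can select $i=\lfloor\ell'/\Delta\rfloor$. Then
$$i\Delta\le\ell'\le f+w\qquad\text{and}\qquad g+w\le\ell'+\Delta-1<(i+2)\Delta,$$
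so the new level is nonnegative on either side. Both sides are contained in $[\ell',\ell'+\Delta-1]$, because $\ell'<(i+1)\Delta\le\ell'+\Delta$. If Player 2 selects an empty side, she wins at once. Otherwise $(i'-1)\Delta\le\ell'$, so the charge $d_{i'}$ is at most the violation in $G$. She therefore wins $\mathcal B_\Delta$ with the same budget.

For the first inequality, she plays $G$ by simulating a winning strategy of $\mathcal B_\Delta$. The simulated Player 2 selects the lower side exactly when $\ell'<(i+1)\Delta$. This maintains $\ell\in[f,g]$, so the interval is never empty and the ceiling is never reached. The simulated level stays nonnegative, so $\ell'$ lies in cell $i'$. Hence
$$0\le\ell'<(i'+1)\Delta\le U+2\Delta\qquad\text{and}\qquad\max(0,\ell'-S-2\Delta)\le d_{i'}.$$
She thus wins $G$ with the raised bounds and the same budget. ∎

**Theorem 19.** *Consider a two-player energy game with a soft upper bound, with any of the three measures and either objective. In time polynomial in its size and in $1/\varepsilon$, one can compute $\widehat V\in\mathbb N\cup\{\infty\}$ such that*
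$$\mathrm{val}\big(S+\lfloor\varepsilon U\rfloor,\ U+\lfloor\varepsilon U\rfloor\big)\ \le\ \widehat V\ \le\ (1+\varepsilon)\,\mathrm{val}(S,U).$$

*Proof.* If $\varepsilon U\ge2$, take $\Delta=\lfloor\varepsilon U/2\rfloor$. Then $U/\Delta\le4/\varepsilon$ and $2\Delta\le\lfloor\varepsilon U\rfloor$. Raising the bounds cannot increase the value, so the claim follows from Lemma 18 and Theorem 12 applied to $\mathcal B_\Delta$.

Otherwise $U<2/\varepsilon$. Storing the exact level in the states and charging the exact violations gives a polynomial-size budget game of value $\mathrm{val}(S,U)$. Theorem 12 applies again. ∎

The strict lower bound is not relaxed in Theorem 19. The relaxation of the upper bounds cannot be dropped, and for $\#$ and $\overline\#$ neither can that of the budget, unless P = PSPACE.

**Proposition 20.** *The following hold for either objective.*

1. *For each measure, distinguishing $\mathrm{val}(S,U)=0$ from $\mathrm{val}(S,U)=\infty$ is EXPTIME-hard.*
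2. *For $\#$ and $\overline\#$, distinguishing $\mathrm{val}(S,U)\le V$ from $\mathrm{val}(S+\lfloor U/4\rfloor,U+\lfloor U/4\rfloor)>V$ is PSPACE-hard.*

*Proof.* The first item is the argument of [11]. When $S=U$, the value is $0$ or $\infty$ according to the winner of the game with strict bounds $[0,U]$. Deciding that winner is EXPTIME-hard [2, 11].

For the second item, reuse the arena built from a punctual game in Theorem 17. Take $x_{\rm init}=T+1$, $S=0$ and $U=V=2T+1$, and let the exit be a single edge of weight $-U$.

If Player 1 wins the punctual game, she exits after $T$ rounds. The play is feasible, has $2T+1$ violations, and ends at level $0$. Otherwise, Player 2 can ensure that no exit is available after exactly $T$ rounds. Earlier exits are infeasible, so every feasible play completes $T+1$ rounds. Its first $2T+3$ levels are all at least $T+1>\lfloor U/4\rfloor$, so its measure exceeds $V$ even with the raised bounds. ∎

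## 6 Conclusion

A budget on violations makes two-player energy games PSPACE- or EXPTIME-complete, even without any upper bound. This hardness disappears when the budget is approximated: under a soft lower bound, the least budget can be computed within a factor $1+\varepsilon$ in polynomial time. Under a soft upper bound, the same holds after raising the upper bounds by an $\varepsilon$-fraction of the capacity.

We have not determined the exact complexity of soft lower bounds for one player. It would also be interesting to extend the betting game to parity objectives, and to budgets that are replenished gradually instead of being cleared at once.
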